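# Batch Quantiles Minimize the Zero-One Loss: Sharp Guarantees for Trimmed Margin Risks under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Margin Risk Minimization (CMRM) and small-loss selection suppress the worst $\alpha$-fraction of every batch. The batch quantile is usually regarded as a cheap estimate of the population quantile. We show that, with a hard threshold, the two define different learning rules. Under the population quantile, every classifier with error below $\alpha$ is optimal after rescaling. Under the batch quantile, minimizers approach the best error in the class as the batch size $s$ grows, for every $\alpha$ above that error and under arbitrary label noise. For the conformal margin risk we determine the worst-case error exactly; its excess is $O(1/s)$. For convex losses at margin $1/B$, ranking within a batch lowers the approximation ratio from $\Theta(B)$ to $(B+1)^{1/s}$, and no monotone rank weighting beats $B^{1/s}$. We also find the sharp critical batch size, prove a learning bound, and show that SGD realizes the gain on Gaussian halfspaces with instance-dependent noise.

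## 1 Introduction

A common defence against mislabeled data is to rank the examples of a batch and drop those that the model fits worst. Co-teaching (Han et al., 2018) ranks by loss. CMRM (Shi et al., 2026) ranks by confidence margin and cuts at the conformal $\alpha$-quantile of the batch. The level $\alpha$ is either matched to the noise rate or tuned.

Shi et al. adopt the batch quantile to save computation. They prove that it lies within $\tilde O(1/\sqrt s)$ of the population quantile, and this distance enters their learning bound as an error term. Close objectives, however, need not have close minimizers. We therefore ask: *Do the batch quantile and the population quantile select the same classifiers, and if not, which selects better ones?*

Whenever $\alpha$ exceeds the optimal error, the batch quantile does. If a classifier has error $u<\alpha$, the population quantile drops all its mistakes, so they cost nothing. A batch charges for them whenever it happens to contain more mistakes than it drops. This event has probability about $\exp(-s\,\mathrm{KL}(\alpha\|u))$, which is small but grows by a constant factor each time $u$ grows by $1/s$. The number of mistakes therefore outweighs their size.

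| Objective | Guarantee |
|---|---|
| Average convex loss (Ben-David et al., 2012) | Error $\Theta(B\nu)$ at best |
| Trimmed loss (Shen and Sanghavi, 2019) | Parameter recovery in well-specified models |
| Batch filtering (Shah et al., 2020; Haddock et al., 2026) | Parameter recovery under convexity and regularity |
| Ranked-range loss (Hu et al., 2020) | Calibration over all measurable functions |
| CMRM (Shi et al., 2026) | Bound on a gap between margin risks |
| **Batch trimming (this paper)** | **Error $\nu+O(\ln(B+1)/s)$ for every fixed $\alpha>\nu$** |

*Table 1: Guarantees for averaged and trimmed losses. Here $\nu$ is the error of a comparator at margin $1/B$, and the last row is for the hinge loss.*

**Contributions.**

- We prove that batch trimming makes the confidence-margin, hinge and cross-entropy losses consistent for the zero-one loss, even in misspecified classes. Population trimming does not (Proposition 1, Theorem 1).
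- We give matching lower bounds, and exact limiting error curves for arbitrary and for bounded noise (Theorems 2 and 3).
- We prove a learning bound for the classification error, and a guarantee for stationary points and SGD (Theorems 4 and 5).

## 2 Related Work

**Trimming and sample selection.** Shen and Sanghavi (2019) analyze full-sample trimming in generalized linear models. Hu et al. (2020) prove calibration of a ranked-range loss under a condition on its thresholds. Gui et al. (2021) justify the small-loss criterion under diagonally dominant class-conditional noise. Kawaguchi and Lu (2020) show that selection within batches optimizes a rank-weighted objective. Our formula (1) is that observation, written as a distortion functional (Yaari, 1987).

The closest work is by Shah et al. (2020), who keep the smallest loss of each batch. They show that near the optimum of a strongly convex problem, the influence of outliers decays geometrically in the batch size. Haddock et al. (2026) study filtering at general quantiles. These works do not compare the classification error with the best in a class, and we know of no earlier result that does so for batch trimming.

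**Surrogates under label noise.** Random label flips defeat convex potentials (Long and Servedio, 2010). Ben-David et al. (2012) show that the hinge loss guarantees error $(B+1)\nu$, and that no convex loss guarantees less than $\min\{(B+1)\nu/2,1/2\}$. Our lower-bound examples adapt ideas from these two papers. Objectives designed to imitate the zero-one loss avoid the barrier; examples are the ramp loss and the close-$k$ loss (He and Zou, 2018). We show that ordinary batch trimming avoids it too.

Halfspaces with bounded noise are efficiently learnable under spherical and Gaussian inputs (Awasthi et al., 2015; Diakonikolas et al., 2020). Theorem 5 follows the stationary-point strategy of the latter paper. It concerns trimming and does not improve their rates.

## 3 Problem Setup and Motivation

**Notations.** The observed pair $(X,\widetilde Y)$ has $K\ge2$ possible labels, and $Y$ is the clean label. A scorer $f$ has logit margin
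$$m_f=f(X)_{\widetilde Y}-\max_{y\ne\widetilde Y}f(X)_y.$$
Its confidence margin $M_f\in[-1,1]$ is the same expression in the softmax probabilities $P_f$. Let $\mathrm{err}(f)=\mathbb P(m_f\le0)$. In binary problems the labels are $\pm1$ and $m_f=\widetilde Yf(X)$.

The class $\mathcal F$ is always a *cone*: it is closed under multiplication by positive constants, as are networks with a linear last layer. Put $\mathrm{opt}=\inf_{\mathcal F}\mathrm{err}$. We study three losses:
$$\text{confidence margin: }1-M_f,\qquad\text{hinge: }(1-m_f)_+,\qquad\text{cross-entropy: }-\ln P_f(X)_{\widetilde Y}.$$

**Batch and population trimming.** Fix $\alpha\in(0,1)$. Cutting a batch of size $s$ at its conformal quantile drops $k=\lceil\alpha(s+1)\rceil-1$ examples, with ties broken arbitrarily. We assume $k<s$. Let $\ell_{(1)}\le\dots\le\ell_{(s)}$ be sorted independent copies of a loss $\ell\ge0$, and define
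$$R_s(\ell)=\frac1s\,\mathbb E\sum_{j\le s-k}\ell_{(j)},\qquad R_\infty(\ell)=\int_0^\infty\big(\mathbb P(\ell>t)-\alpha\big)_+\,dt.$$
The second quantity integrates $\ell$ over its lowest $1-\alpha$ of probability mass. We write $R_s(f)$ when the loss is understood. For $\ell=1-M_f$, up to an additive constant, $R_s$ is the expected conformal margin risk in Algorithm 1 of Shi et al. (2026), with a hard threshold.

Infima need not be attained, so we measure the error of near-minimizers:
$$\mathcal E_s=\lim_{\xi\downarrow0}\ \sup\big\{\mathrm{err}(f):f\in\mathcal F,\ R_s(f)\le\inf\nolimits_{\mathcal F}R_s+\xi\big\}.$$

**Comparators.** For $\nu\in(0,1)$ and $B\ge1$, call $g\in\mathcal F$ a *$(\nu,B)$-comparator* if
$$\mathbb P(m_g<1)\le\nu\qquad\text{and}\qquad\mathbb E(-m_g)_+\le B\nu.$$
For inputs in the unit ball, a halfspace with error $\nu$ at margin $1/B$ gives such a comparator.

## 4 Analysis of Batch Trimming

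We first identify the batch objective, then determine the error of its minimizers, and finally treat sampling and optimization. All proofs are in Appendix A.

### 4.1 General Framework

A *rank weighting* is a vector $a_1\ge\dots\ge a_s\ge0$ with $a_1>0$. Define
$$R_a(\ell)=\mathbb E\sum_ja_j\ell_{(j)},\qquad h_a(u)=\mathbb E\sum_{j>s-N}a_j,\qquad N\sim\mathrm{Bin}(s,u).$$
For trimming, $h_a$ is $h(u)=\frac1s\mathbb E(N-k)_+$. Let
$$I(u)=\alpha\ln\frac\alpha u+(1-\alpha)\ln\frac{1-\alpha}{1-u}\quad(0<u<\alpha),\qquad I(u)=0\quad(u\ge\alpha).$$

**Proposition 1 (Batch and population objectives).**

(a) Every $h_a$ is convex and strictly increasing, $h_a(0)=0$, and $h_a(u)/u^s$ is nonincreasing. Moreover,
$$R_a(\ell)=\int_0^\infty h_a\big(\mathbb P(\ell>t)\big)\,dt.\tag1$$

(b) For $0<u\le v\le1$,
$$\ln\frac{h(v)}{h(u)}\ge s\,[I(u)-I(v)],\qquad\lim_{s\to\infty}\frac{\ln h(u)}s=-I(u).\tag2$$

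(c) For each of the three losses, $\mathrm{err}(f)<\alpha$ implies $R_\infty(tf)\to0$ as $t\to\infty$.

**Remark 1.** By (c), the population quantile permits any error below $\alpha$, even on clean separable data. By (b), the batch objective distinguishes these errors more sharply as $s$ grows.

### 4.2 Consistency and Worst-Case Error

**Theorem 1 (Error of minimizers).** Let $\nu\in(0,1)$, and suppose that one row of this table applies.

| Loss | Assumption | $A$ |
|---|---|---|
| Confidence margin | Some $g\in\mathcal F$ has $\mathrm{err}(g)\le\nu$ | $2$ |
| Hinge | A $(\nu,B)$-comparator exists | $B+1$ |
| Cross-entropy | A $(\nu,B)$-comparator exists | $5Bs\ln(K/\nu)$ |

Then $h(\mathcal E_s)\le A\,h(\nu)$. If also $\nu<\alpha$ and $s>\ln A/(2(\alpha-\nu)^2)$, then
$$\mathcal E_s\le\nu+\frac{\ln A}{2s(\alpha-\nu)}.$$
In particular, if $\mathrm{opt}<\alpha$ and $\mathbb E|m_f|<\infty$ for all $f\in\mathcal F$, then $\mathcal E_s\to\mathrm{opt}$ for all three losses.

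**Remark 2.** No noise model is assumed, and $\alpha$ need only be an upper bound on $\mathrm{opt}$. The result transfers to clean labels when some $g$ classifies them perfectly and $\mathbb P(\widetilde Y\ne Y\mid X)\le\rho<1/2$. In that case the clean error of $f$ is at most $(\mathrm{err}(f)-\mathrm{err}(g))/(1-2\rho)$.

**Theorem 2 (Matching lower bounds).** Let $\nu\in(0,1)$ and $B\ge1$.

(a) Suppose $\nu<b\le1$ and $h(b)<2h(\nu)$. For some $K$ there is a distribution with Bayes error $\nu$ on which the confidence-margin loss, over all scorers, has $\mathcal E_s\ge b$.

(b) Let $\psi$ be convex and nonincreasing, with $\inf\psi=0$, and differentiable at $0$ with $\psi'(0)<0$. Let $a$ be a rank weighting. Suppose $0<b\le1-\nu$ and $h_a(b)<B\,h_a(\nu)$. There is a binary distribution on $\mathbb R^2$ with a linear $(\nu,B)$-comparator on which every sufficiently accurate minimizer of $w\mapsto R_a(\psi(\widetilde Y\,w\cdot X))$ has error at least $b$.

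**Remark 3.** The worst-case error of the conformal margin risk is therefore exactly $h^{-1}(2h(\nu))$ whenever $2h(\nu)\le h(1)$.

Since $h_a(u)/u^s$ is nonincreasing, (b) applies to every $b<\min\{B^{1/s}\nu,1-\nu\}$. Conversely, keeping only the smallest hinge loss gives $h(u)=u^s/s$, and Theorem 1 bounds the error by $(B+1)^{1/s}\nu$. For small $\nu$, the best approximation ratio over all these convex losses and rank weightings thus lies between
$$B^{1/s}\qquad\text{and}\qquad(B+1)^{1/s}.$$
The case $s=1$ is the barrier of Ben-David et al. (2012). A batch of two already takes its square root.

**Theorem 3 (Limiting error curves).** Use the hinge loss and fix $0<\rho<\alpha\le1/2$. Let $s,B\to\infty$ with $(\ln B)/s\to\kappa\in(0,\infty)$. Let $W$ be the supremum of $\mathcal E_s$ over the binary distributions and cones described below.

(a) *Arbitrary noise:* a $(\rho,B)$-comparator exists. If $\kappa<I(\rho)$, then $W$ converges to the solution $e\in(\rho,\alpha)$ of
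$$I(\rho)-I(e)=\kappa.$$
If $\kappa>I(\rho)$, then eventually $W\ge1-\rho$.

(b) *Bounded noise:* $1\le Yg(X)\le B$ for some $g\in\mathcal F$, and $\mathbb P(\widetilde Y\ne Y\mid X)\le\rho$. Then $W$ converges to the solution $e\in(\rho,1)$ of
$$I\Big(\frac{\rho(1-e)}{1-\rho}\Big)-I(e)=\kappa.$$
Even uniform flips at rate $\rho$ can force clean error at least $(e-\rho)/(1-\rho)-o(1)$.

**Remark 4.** Under arbitrary noise, the worst-case error jumps from $\alpha$ to at least $1-\rho$ as the batch size falls through
$$s^\star=\frac{\ln B}{\mathrm{KL}(\alpha\|\rho)}.$$
Under bounded noise there is no jump. In both models, a vanishing excess error requires $s\gg\ln B$.

### 4.3 Learning Bound and Optimization

Given $n\ge s$ training examples, let $\widehat R_s$ be the confidence-margin objective for batches drawn from them without replacement. Write $\widehat{\mathrm{err}}$ for the training error, and put $\varepsilon_n=\sup_{\mathcal F}|\widehat{\mathrm{err}}-\mathrm{err}|$.

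**Theorem 4 (Learning bound).** Let $\Delta=\alpha-\max\{\min_{\mathcal F}\widehat{\mathrm{err}},(k+1)/n\}$. Suppose $\Delta>0$ and $s\ge4/\Delta^2$. Every sufficiently accurate minimizer $\hat f$ of $\widehat R_s$ satisfies
$$\mathrm{err}(\hat f)\le\max\Big\{\mathrm{opt},\frac{k+1}n\Big\}+2\varepsilon_n+\frac1{s\Delta}.$$

**Remark 5.** If the error sets have VC dimension $d$, then $\varepsilon_n=O(\sqrt{d/n})$ with high probability. For any fixed $\alpha>\mathrm{opt}$, the choice $s\asymp\sqrt n$ then attains the agnostic rate of zero-one risk minimization. The term $k/n$ is necessary, since $\widehat R_s(tf)\to0$ whenever $f$ makes at most $k$ training errors. In particular, $s=n$ loses the guarantee.

We now turn to local search. Let $X\sim N(0,I_d)$ with $d\ge2$, and let $Y=\mathrm{sign}(w^\star\cdot X)$ for a unit vector $w^\star$. Put $Z=\widetilde YX$, and give a unit vector $w$ the loss $(-w\cdot Z)_+$. Write $w^\star=w\cos\theta+v\sin\theta$, where $\theta\in[0,\pi]$ and $v\perp w$ is a unit vector.

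Let $S$ be the sum of the $Z_i$ over the mistakes retained in a fresh batch. Spherical SGD replaces $w$ by the normalization of $w+\eta(S-(w\cdot S)w)$. Call a batch *active* if it contains more than $k$ mistakes. Other batches leave $w$ unchanged.

**Theorem 5 (Stationary points and SGD).** Suppose $\mathbb P(\widetilde Y\ne Y\mid X)\le\rho\le2/5$ and $\Delta=\alpha-\rho>0$. Let $s\ge2$ satisfy $s/\ln s\ge4/\Delta^2$, and put $\epsilon=32\ln s/(s\Delta)$.

(a) If $\theta\le\pi/2$ and $\sin\theta\ge\epsilon$, then
$$-v\cdot\nabla R_s(w)\ge h(\mathrm{err}(w))/30>0.$$
Hence every stationary point in the hemisphere around $w^\star$ has $\sin\theta<\epsilon$.

(b) Start SGD at $\cos\theta=c_0>0$. For $\beta\in(0,1)$, let $\eta=\beta c_0^2\epsilon^2/(960s^2d)$. Let $\tau$ count the active batches until $\sin\theta<\epsilon$ or $\cos\theta\le0$. Then $\mathbb E\tau\le60/(\eta\epsilon)$. With probability at least $1-\beta$, the iterate at time $\tau$ has $\cos\theta>0$ and $\sin\theta<\epsilon$.

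**Remark 6.** Under uniform flips at rate $\rho$, the population objective vanishes on the entire cap $\theta\le\pi\Delta/(1-2\rho)$, because the error there is at most $\alpha$. The batch objective keeps improving inside this cap, down to an angle of order $\ln s/s$.

## 5 Numerical Results

**Moderate batches suffice.** Table 2 evaluates the bounds above; we ran no training experiments. The middle rows use $I(\nu)-I(\mathcal E_s)\le(\ln A)/s$, which follows from Theorem 1 and (2).

| Quantile | Confidence margin | Hinge, $B=99$ |
|---|---|---|
| $s=1$ (nothing dropped) | $0.2$ | $\ge0.9$ |
| $s=128$ | $\le0.104$ | $\le0.127$ |
| $s=512$ | $\le0.101$ | $\le0.106$ |
| Population | $\ge0.25$ | $\ge0.25$ |

*Table 2: Worst-case error of minimizers for $\nu=0.1$ and $\alpha=0.25$.*

**The price is a flat objective.** At $s=128$ we have $h(0.1)<10^{-5}$, so active batches become rare. The total number of batches in Theorem 5 can likewise be exponential in $s$.

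Such flatness is unavoidable. Suppose a rule as in Theorem 2(b) has worst-case excess error below $\delta$ for all $\nu\in[\nu_0,\nu_0+j\delta]\subset(0,1/2]$. That theorem forces $h_a(\nu+\delta)\ge Bh_a(\nu)$ at each of the $j$ steps, so $h_a(\nu_0)\le B^{-j}h_a(1)$.

## 6 Conclusion

The sampling fluctuation of the batch quantile makes trimming adapt to an unknown noise rate, and replacing it by the population quantile destroys this property. We quantified the effect sharply for the conformal margin risk and for convex losses.

Theorems 1–4 concern global minimizers of nonconvex objectives, and all our results use a hard threshold. They do not cover the configuration in the experiments of Shi et al. (2026), which adds a lightly weighted, sigmoid-smoothed margin term to an untrimmed loss.

## A Technical Proofs

### A.1 Proof of Proposition 1

**(a)** Put $c_i=\sum_{j>s-i}a_j$. If exactly $i$ losses exceed $t$, then $\sum_ja_j\mathbb 1[\ell_{(j)}>t]=c_i$. Integrating in $t$ and taking expectations gives (1).

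Differentiating $h_a(u)=\sum_ic_i\binom siu^i(1-u)^{s-i}$ gives $h_a'(u)=s\,\mathbb E\,a_{s-N'}$ with $N'\sim\mathrm{Bin}(s-1,u)$. This is nondecreasing in $u$ and positive for $u>0$. Finally, $h_a(u)/u^s=\sum_ic_i\binom si(1/u-1)^{s-i}$ is nonincreasing.

**(b)** The nonzero terms of $h$ have $i\ge k+1\ge\alpha s$. Each has logarithmic derivative $(i-su)/(u(1-u))$. Hence, on $(0,\alpha)$,
$$\frac{h'(u)}{s\,h(u)}\ge\frac{\alpha-u}{u(1-u)}=-I'(u)\ge4(\alpha-u).\tag3$$
Integrating, and using monotonicity beyond $\alpha$, proves the inequality in (2). For the limit, note that $\frac1s\mathbb P(N>k)\le h(u)\le\mathbb P(N>k)$. Since $k/s\to\alpha$, Cramér's theorem gives $\frac1s\ln\mathbb P(N>k)\to-I(u)$.

**(c)** Choose $\gamma>0$ with $\mathbb P(m_f<\gamma)\le\alpha$. Then $R_\infty(tf)$ is at most the supremum of the loss of $tf$ on $\{m_f\ge\gamma\}$, which tends to zero. ∎

### A.2 Proof of Theorem 1

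**Step 1: Two comparisons.** If $\ell\ge c$ on the mistakes of $f$, then (1) gives $R_s(f)\ge c\,h(\mathrm{err}(f))$. We may take $c=1$ for the first two losses and $c=\ln2$ for cross-entropy.

Convexity gives $h(u)\le u\,h(\nu)/\nu$ for $u\le\nu$. By (1),
$$\mathbb P(\ell>0)\le\nu\quad\Longrightarrow\quad R_s(\ell)\le h(\nu)\,\mathbb E\ell/\nu.\tag4$$

**Step 2: Bounding $\inf R_s$.** For the confidence margin, the loss of $tg$ is at most $2$ and tends to zero on $\{m_g>0\}$. Dominated convergence gives $\inf R_s\le2h(\nu)$.

For the hinge loss, (4) gives $R_s(g)\le(B+1)h(\nu)$.

For cross-entropy, the loss of $tg$ is at most
$$K\exp(-t)+\big(\ln K+t(-m_g)_+\big)\mathbb 1[m_g<1].$$
Take $t=s\ln(K/\nu)$, so that $K\exp(-t)=\nu^s/K^{s-1}\le\nu^s/s\le h(\nu)$. By (4) and $tB\ge\ln K\ge\ln2$,
$$R_s(tg)\le(1+\ln K+tB)\,h(\nu)\le5(\ln2)\,tB\,h(\nu).$$
With Step 1, this proves $h(\mathcal E_s)\le Ah(\nu)$ in all three cases.

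**Step 3: Inversion.** Suppose $\mathcal E_s>\nu$. Put $\Delta=\alpha-\nu$ and $x=\min\{\mathcal E_s,\alpha\}-\nu$. By (2) and (3),
$$(\ln A)/s\ge I(\nu)-I(\mathcal E_s)\ge2x(2\Delta-x)\ge2x\Delta.$$
The condition on $s$ forces $x<\Delta$, so $\mathcal E_s=\nu+x$ obeys the stated bound.

For consistency, fix $\nu\in(\mathrm{opt},\alpha)$ and $f$ with $\mathrm{err}(f)<\nu$. A large multiple of $f$ is a $(\nu,B)$-comparator for some finite $B$ independent of $s$. Thus $\limsup\mathcal E_s\le\nu$. Let $\nu\downarrow\mathrm{opt}$. ∎

### A.3 Proof of Theorem 2

**(a)** An input $x_1$ of mass $1-b$ has a deterministic label. At a second input $x_0$, one label has mass $b-\nu$ and each other label has mass $\nu/(K-1)$. Take $K$ large enough that $\nu/(K-1)\le b-\nu$. The Bayes error is $\nu$.

Let $\mu$ be the gap between the two largest confidences of $f$ at $x_0$. A top label has loss $1-\mu$. The other labels have total mass at least $\nu$ and loss at least $1+\mu$. Hence
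$$R_s(f)\ge(1-\mu)h(b)+2\mu h(\nu)\ge h(b).$$
This value is approached by equal logits at $x_0$ and increasingly confident logits at $x_1$, which have error $b$. (Breaking the tie toward a rare label still leaves error $b-\nu/(K-1)$.)

**(b)** Let $\widetilde YX$ equal $(1,0)$, $(-B,0)$ and $(0,1)$ with probabilities $b$, $\nu$ and $1-b-\nu$. Then $(1,1)$ is a $(\nu,B)$-comparator.

Let $r(w_1)$ be the infimum of the objective over $w_2$. It is obtained by setting the loss of the third atom to zero. Put $p=h_a(\nu)$, $q=h_a(b)$ and $H=h_a(b+\nu)$. Convexity gives $H\ge p+q$, and $q<Bp$ by assumption. For $x\ge0$, formula (1) gives
$$r(x)=H\psi(x)+p\,[\psi(-Bx)-\psi(x)],$$
$$r(-x/B)=H\psi(x)+q\,[\psi(-x/B)-\psi(x)].$$
Since $r(x)\to\infty$ as $x\to\infty$, its minimum on $[0,\infty)$ is attained at some $x$.

Suppose $x>0$. The identity $-x/B=\frac1B(-Bx)+(1-\frac1B)x$ and convexity of $\psi$ give
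$$r(-x/B)-r(x)\le(q/B-p)\,[\psi(-Bx)-\psi(x)]<0.$$
Suppose $x=0$. The right derivative of $x\mapsto r(-x/B)$ at zero is $\psi'(0)(H-q-q/B)<0$.

In both cases $\inf r<\min_{w_1\ge0}r(w_1)$. Accurate minimizers therefore have $w_1<0$ and misclassify the first atom. ∎

### A.4 Proof of Theorem 3

**(a)** The upper bound follows from Theorem 1 and (2). For fixed $b<e$, the limit in (2) gives $h(b)<Bh(\rho)$ eventually, so Theorem 2(b) applies. If $\kappa>I(\rho)$, then $Bh(\rho)\to\infty$, and it applies with $b=1-\rho$.

**(b)** For $b\in(0,1)$ put
$$u_b=\rho(1-b),\qquad e_b=b+u_b,\qquad p=h(u_b),\qquad H=h(e_b).$$
The function $I(u_b)-I(e_b)$ increases strictly and continuously from $0$ to $\infty$. It equals $\kappa$ at $b^\star=(e-\rho)/(1-\rho)$.

**Step 1: Upper bound.** Fix $b>b^\star$. Choose $\lambda\in[1,B]$ with $\mathbb P(Yg<\lambda)\le b\le\mathbb P(Yg\le\lambda)$. The hinge loss of $g/\lambda$ is at most $B+1$. It exceeds $0$, $1$ and $2$ with probabilities at most $e_b$, $\rho$ and $u_b$, respectively. By (1) and (2),
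$$h(\mathcal E_s)\le H+h(\rho)+Bp=(1+o(1))H.$$
Since $h(u)/u$ is nondecreasing, $\limsup W\le e_b$. Let $b\downarrow b^\star$.

**Step 2: Construction.** Fix $b<b^\star$ and put $\gamma=3/B$, which is eventually below $1$. All clean labels are $+1$.

- With probability $1-b$, let $X=(1,\zeta)$ with $\zeta$ uniform on $[-1,1]$, and flip the label with probability $\rho$.
- With probability $b$, let $X=\gamma(-1,3)$ and keep the label.

The linear scorer $(2x_1+x_2)/\gamma$ has clean margins in $[1,B]$. The vector $(1,0)$ misclassifies the atom and has
$$R_s((1,0))\le(1+\gamma)H+p.\tag5$$

**Step 3: Competitors.** Let $w$ satisfy $3w_2\ge w_1$. Put $L=\|w\|_1$ and $m=w_1+\zeta w_2$, and let $F(t)$ be the probability that the loss of $w$ exceeds $t$. Define
$$P=\int_0^1\mathbb P(m<t)\,dt,\qquad Q=\int_1^\infty\mathbb P(|m|>t)^s\,dt,\qquad c=(1-2\rho)(1-b).$$

For $0\le t<1-3\gamma L$, the atom has loss above $t$. A point of the segment has loss above $t$ with probability at least $1-\rho$ if $m<1-t$, and at least $\rho$ otherwise. So $F(t)\ge e_b+c\,\mathbb P(m<1-t)$. Using $h(e_b+x)\ge H(1+x)$,
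$$\int_0^1h(F)\ge H(1+cP-6\gamma L).$$

Next, $F(1+t)\ge u_b\mathbb P(|m|>t)$ for $t\ge0$, and $h(u_bx)\ge px^s$ for $x\in[0,1]$. Bernoulli's inequality gives
$$\int_1^\infty h(F)\ge p\,(1-sP+Q).$$
By (2), eventually $cH\ge2sp$, and then
$$R_s(w)\ge H+p-6\gamma LH+p\,(sP+Q).\tag6$$

**Step 4: We show that $sP+Q\ge(L+1)/(2000s^2)$.** If $w_1\le1/2$, then $P\ge1/4$. Otherwise $w_2>1/6$, so $m$ has density at most $3$. Put $\delta=1/(24s)$.

- If $\mathbb P(m<1-\delta)\ge1/(4s)$, then $sP\ge\delta/4$.
- If not, then $\mathbb P(m\le1+\delta)\le1/(2s)$, so $Q\ge\delta/2$.

Thus $sP+Q\ge1/(96s)$ always, which suffices when $L\le16s$.

Now let $L>16s$. Either $|w_2|\ge L/4$ and $m$ has density at most $2/L$, or $|m|\ge L/2$ surely. In both cases $\mathbb P(|m|\le L/(8s))\le1/(2s)$. Hence $Q\ge\frac12(L/(8s)-1)\ge L/(32s)$, which also suffices.

**Step 5: Conclusion.** By (5), (6) and Step 4,
$$R_s(w)-R_s((1,0))\ge(L+1)\Big(\frac p{2000s^2}-\frac{18H}B\Big).$$
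The last factor is eventually positive, by (2) and $b<b^\star$. So accurate minimizers have $3w_2<w_1$. They misclassify the atom and have error at least $e_b$. Let $b\uparrow b^\star$.

Bounds (5) and (6) also hold if the atom's label is flipped with probability $\rho$. The clean error is then at least $b$, which proves the claim for uniform flips. ∎

### A.5 Proof of Theorem 4

Let
$$\pi_j(i)=\binom ji\binom{n-j}{s-i}\Big/\binom ns,\qquad\hat h(j)=\frac1s\sum_{i>k}(i-k)\pi_j(i).$$
The function $\hat h$ is nondecreasing, and positive for $j>k$. Formula (1) holds for $\widehat R_s$, with $\hat h$ applied to the number of training losses above $t$. Put $J=n(\alpha-\Delta)$, an integer larger than $k$. As in A.2,
$$\hat h\big(n\,\widehat{\mathrm{err}}(f)\big)\le\widehat R_s(f),\qquad\inf\widehat R_s\le2\hat h(J).\tag7$$

Let $r=\lfloor n/(s\Delta)\rfloor+1$. Since $n\ge s\ge4/\Delta^2$, we have $r\le\Delta n/2$. Fix $J\le j<J+r$, so that $u=(j+1)/(n+1)\le\alpha-\Delta/2$.

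For $i>k$ with $\pi_j(i)>0$, put $x=i/(j+1)$ and $y=(s-i)/(n-j)$. Since $i\ge\alpha s$,
$$x-y\ge\frac s{n+1}\cdot\frac{\alpha-u}{u(1-u)}\ge\frac{s\Delta}n,\qquad\frac{\pi_{j+1}(i)}{\pi_j(i)}=\frac{1-y}{1-x}\ge\exp(x-y).$$
Consequently $\hat h(J+r)\ge\exp(rs\Delta/n)\,\hat h(J)>2.7\,\hat h(J)$.

By (7), any $\hat f$ within $0.7\,\hat h(J)$ of the infimum makes at most $J+r-1\le J+n/(s\Delta)$ training errors. Applying the definition of $\varepsilon_n$ twice finishes the proof. ∎

### A.6 Proof of Theorem 5

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Put $\sigma=\sin\theta$, $T=-w\cdot Z$ and $U=v\cdot Z$, and define
$$F(t)=\mathbb P(T>t),\qquad e=F(0)=\mathrm{err}(w),\qquad D(t)=\mathbb E\big[U\,\mathbb 1[0<T<t]\big].$$
The assumptions imply $s\ge9$ and $k\ge1$, so $h'(0)=0$.

**Step 1: The gradient.** The trimmed batch loss is Lipschitz in $w$ with an integrable constant, and it is almost surely differentiable at $w$. Hence $\mathbb ES=-s\nabla R_s(w)$.

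A mistake with $T=t$ is retained when at least $k$ other examples have a larger loss. This has probability $\mathbb P(\mathrm{Bin}(s-1,F(t))\ge k)=h'(F(t))$. Since $T$ has a positive density, Fubini's theorem gives
$$-v\cdot\nabla R_s(w)=\mathbb E\big[U\,\mathbb 1[T>0]\,h'(F(T))\big]=\int_0^eh''(x)\,D(F^{-1}(x))\,dx.\tag8$$

**Step 2: Gaussian estimates.** The pair $(T,U)$ has density $2q(t,u)\varphi(t)\varphi(u)$. Here $q\in[1-\rho,1]$ for $u>t\cot\theta$, and $q\in[0,\rho]$ for $u<t\cot\theta$. Put
$$C(t)=\rho\int_0^t\varphi(x)\,dx,\qquad G(t)=(1-\rho)\int_0^t\varphi(x/\sigma)\,dx.$$
For $t\ge0$ and $c=t\cot\theta\ge0$,
$$\int uq\varphi\,du\ge(1-\rho)\varphi(c)-\rho\varphi(0),\qquad(1-\rho)\bar\Phi(c)\le\int q\varphi\,du\le\rho+(1-\rho)\bar\Phi(c).$$
Using $\varphi(t)\varphi(c)=\varphi(0)\varphi(t/\sigma)$ and $\bar\Phi(c)\le\frac12\exp(-c^2/2)$, we obtain
$$D\ge2\varphi(0)(G-C),\qquad-F'\le2C'+G'.\tag9$$
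For $t\le\sigma/2$ we also obtain $-F'(t)\ge1.2\,\varphi(1/2)\bar\Phi(1/2)\ge1/8$.

**Step 3: Mild mistakes point toward $w^\star$.** Let $t_0\in[0,\infty]$ be maximal such that $C\le\frac56G$ on $[0,t_0]$. On $[0,\sigma/2]$ we have $C'\le0.4\,\varphi(0)\le\frac56G'$, so $t_0\ge\sigma/2$. For $t\le t_0$, (9) gives $D\ge\varphi(0)G/3$ and $e-F\le8G/3$. Therefore
$$D(t)\ge(e-F(t))/21\qquad(t\le t_0).$$

Let $x_0=F(t_0)$. The lower bound on $-F'$ gives $x_0\le e-\sigma/16$. We also have $x_0\le\rho$. This is clear if $t_0=\infty$. Otherwise $C(t_0)=\frac56G(t_0)$, and integrating (9) over $[t_0,\infty)$ gives
$$x_0\le\rho+(1-\rho)\sigma/2-\tfrac83G(t_0)\le\rho,$$
because $G(t_0)\ge G(\sigma/2)\ge0.19(1-\rho)\sigma$.

For every $t$, (9) gives $D(t)\ge-\rho\varphi(0)\ge-0.16$. Thus $D(F^{-1}(x))\ge(e-x)/21-\frac14\mathbb 1[x<x_0]$, and (8) yields
$$-v\cdot\nabla R_s(w)\ge h(e)/21-h'(x_0)/4.\tag{10}$$

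**Step 4: Severe mistakes are rarely retained.** Put $\delta=\epsilon/32\le\Delta/4$. By Step 3, $x_0+2\delta\le\min\{e,\alpha-\Delta/2\}$. By (3) and convexity,
$$h(e)\ge\exp(2s\Delta\delta)\,h(x_0+\delta)\ge s^2\delta\,h'(x_0)\ge19\,h'(x_0),$$
where we used $s^2\delta\ge s\ln s$ and $s\ge9$. Since $\frac1{21}-\frac1{76}>\frac1{30}$, (10) proves (a).

**Step 5: SGD.** A batch is active with probability at most $sh(e)$. So before time $\tau$, part (a) gives $\mathbb E[v\cdot S\mid\text{active}]\ge1/30$.

Conditional on which examples are mistakes, each mistake has $\mathbb E\|Z_i\|^2\le d/e\le16d/\epsilon$. Hence
$$\mathbb E\big[\|S\|^2\mid\text{active}\big]\le V:=16s^2d/\epsilon,\qquad\eta=\beta c_0^2\epsilon/(60V).$$

One update increases $\cos\theta$ by at least $\eta\sigma\,v\cdot S-\eta^2\|S\|^2/2$. It changes $\cos\theta$ by at most $\eta\|S\|$ in absolute value. The drift per active batch is therefore at least $\eta\epsilon/60$, and optional stopping gives $\mathbb E\tau\le60/(\eta\epsilon)$.

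The martingale part of $\cos\theta$ at time $\tau$ has second moment at most $\eta^2V\,\mathbb E\tau\le\beta c_0^2$. Stopping with $\cos\theta\le0$ requires this martingale to be at most $-c_0$. By Chebyshev's inequality, that has probability at most $\beta$. ∎
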